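# Optimal state estimation: A converse turnpike theorem and a sharp noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove a converse to the turnpike-based performance results for optimal state estimation. We consider least-squares estimation for Lipschitz, exponentially detectable systems with additive disturbances and a compact state set. The measurements and an additive input range over a tube around a recurrent set of nominal data, and we call the radius of this tube the noise level. We show that if some continuous estimator has sublinear worst-case regret with respect to full information estimation, then a global exponential turnpike property holds at every smaller noise level, with an explicit rate. The same conclusion follows from mere uniqueness of the infinite-horizon solution. As a second contribution, we obtain a critical noise level. Below it, truncated problems achieve an averaged regret that is exponentially small in their length. Above it, every continuous estimator has linear worst-case regret, even if it uses all data. The critical level is infinite if and only if the state set is convex and the model is affine in the state for all occurring inputs. We also derive consequences for discontinuous estimators and for moving horizon estimation.

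## I. Introduction

*Full information estimation* (FIE) recovers the states of a dynamical system by fitting a trajectory to an entire input-output record [3, Ch. 4]. For long records, one solves truncated problems on short windows instead, either in parallel or successively as in *moving horizon estimation* (MHE). Schiller, Grüne, and Müller [1] observed that the FIE solution acts as a *turnpike* for these problems. Assuming this behavior for all possible data, they proved that the midpoints of the truncated solutions form an approximately optimal trajectory. In [2], they treated delayed MHE, assuming both a turnpike property and uniqueness of the infinite-horizon solution, and left global conditions for nonlinear systems to future research. This raises two questions: when do these assumptions hold, and could a different estimator perform well without them?

Beyond the linear-quadratic case, known sufficient conditions for exponential decay include second-order conditions, which are local [4], [5], strong convexity [6], and quantitative forms of strict dissipativity [7]. For randomly forced variational problems, almost sure results are available [8]. Converse theorems lead from turnpike behavior back to strict dissipativity, both in optimal control [9] and in system identification [10]. To our knowledge, no result derives turnpike behavior from the performance of an estimator.

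Our main tool comes from approximation theory. There, unique nearest points force strong geometric properties of a set [11], [12], and continuous near-best approximation forces uniqueness under suitable conditions [13]. We borrow the fixed-point map with which Vlasov showed that boundedly compact Chebyshev sets are suns, see [11]. The difficulty in the present setting is that the admissible suboptimality grows without bound with the record length, whereas the conclusion must be exact and uniform in this length.

We make two contributions. Both concern quadratic costs, Lipschitz and exponentially detectable systems with additive disturbances, a compact state set, and the worst case over a tube around recurrent nominal data. The tube extends in the measurement and in an additive input.

First, in Section III we prove that the existence of *any* continuous estimator with sublinear regret implies a global exponential turnpike property on every smaller tube (Theorem 1). Neither convexity nor differentiability is needed. Uniqueness, turnpike behavior on average, and exponential turnpike behavior are therefore equivalent up to an arbitrarily small change of the noise level.

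Second, in Section IV we deduce that a single critical noise level separates exponentially accurate truncation from linear regret of all continuous estimators (Theorem 2). This level is finite for every model that is not affine in the state (Theorem 3). Under an additional regularity condition, no fixed rule applied to a sliding window can reproduce FIE above it (Theorem 4). Finally, uniqueness of the FIE solution on a tube makes MHE exponentially close to FIE on every smaller tube (Theorem 5).

*Notation.* We write $\mathbb I$ for the integers and $\mathbb I_{[s,t]}$ for those between $s$ and $t$. The Euclidean norm is $|x|$, and $|x|_Q^2=x^\top Qx$. A segment of a sequence is denoted by $x_{s:t}$. Sequences converge pointwise. A *finite modification* of a sequence differs from it at finitely many instants. A set $\mathcal T\subseteq\mathbb I$ has *positive lower density* if $\liminf_{T\to\infty}\#(\mathcal T\cap\mathbb I_{[0,T]})/T>0$. The letter $C$ denotes constants that may depend on the noise level, but not on horizon lengths or on the particular data.

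## II. Problem Setup

### A. System description

Consider the system
$$
x_{t+1}=f(x_t,u_t)+a_t+w_t,\qquad y_t=h(x_t,u_t)+v_t, \tag{1}
$$
with state $x_t\in\mathcal X\subset\mathbb R^n$, known input $u_t\in\mathcal U$, measurement $y_t\in\mathbb R^p$, and unknown disturbances $w_t,v_t$. The sets $\mathcal X$ and $\mathcal U$ are compact, and $D$ is the diameter of $\mathcal X$. The known signal $a_t\in\mathbb R^n$ is an additive input, as in the example of [1, Sec. V], or the nominal value of the disturbance.

We collect the data in $d_t=(u_t,r_t)$, where $r_t=(a_t,y_t)$. For given inputs $u$ and a state sequence $x$, let
$$
b_t(x):=\big(x_{t+1}-f(x_t,u_t),\ h(x_t,u_t)\big).
$$
This is the value of $r_t$ that $x$ explains without noise. We fix positive definite weights $Q,R,G$ and equip $\mathbb R^{n+p}$ with the norm $|(a,y)|^2=|a|_Q^2+|y|_R^2$ and its inner product.

**Assumption 1 (Lipschitz continuity).** The functions $f$ and $h$ are continuous, and Lipschitz in $x\in\mathcal X$ uniformly in $u\in\mathcal U$. We denote a Lipschitz constant of $f$ by $L_f>0$.

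**Assumption 2 (Exponential detectability).** There exist $c_0>0$ and $\mu\in(0,1)$ such that, for any inputs, any sequences $x,x'$ in $\mathcal X$, and all $s\le t$,
$$
|x_t-x_t'|\le c_0\mu^{t-s}|x_s-x_s'|+c_0\sum_{j=s}^{t-1}\mu^{t-1-j}|b_j(x)-b_j(x')|.
$$

This is exponential incremental input/output-to-state stability, cf. [3, Ch. 4]. With $\gamma:=c_0/(1-\mu)$, Young's convolution inequality gives
$$
\Big(\sum_{j=s+1}^{t}|x_j-x'_j|^2\Big)^{1/2}\le\gamma|x_s-x_s'|+\gamma\Big(\sum_{j=s}^{t-1}|b_j(x)-b_j(x')|^2\Big)^{1/2}. \tag{2}
$$

### B. Data and noise level

Let $\mathcal D$ be a nonempty set of nominal data sequences $(d_t)_{t\in\mathbb I}$ that is uniformly bounded, closed, and invariant under time shifts. The data at *noise level* $\rho\ge0$ are
$$
\mathcal D_\rho:=\{(u,r+\nu):\ (u,r)\in\mathcal D,\ |\nu_t|\le\rho\text{ for all }t\}.
$$
This set is compact under pointwise convergence. We fix $M>0$ such that $|r_t-b_t(x)|\le M$ for all $(u,r)\in\mathcal D$, all sequences $x$ in $\mathcal X$, and all $t$.

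We call $\mathcal D$ *noise-free* if each $(u,r)\in\mathcal D$ satisfies $r=b(x^\circ)$ for some sequence $x^\circ$ in $\mathcal X$. Then $\mathcal D_\rho$ consists of the data consistent with these trajectories and with $|w_t|_Q^2+|v_t|_R^2\le\rho^2$. For a plant without additive input, one may instead take its noisy data, with $a=0$, as $\mathcal D$. In this case, $\rho$ is a robustness margin against offsets in the model and the sensor.

**Assumption 3 (Recurrence).** For every $d\in\mathcal D$ and every integer $L\ge1$, there exists $\tilde d\in\mathcal D$ such that the set of instants $t$ with $|\tilde d_{t+j}-d_j|\le1/L$ for all $j\in\mathbb I_{[-L,L]}$ has positive lower density.

In words, whatever can happen once can happen repeatedly. This holds if periodic sequences are dense in $\mathcal D$, for instance because the plant can be reset. By the ergodic theorem, it also holds if $\mathcal D$ is the support of a stationary process.

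### C. Optimal state estimation

Let $J_{s,t}(x):=\sum_{j=s}^{t-1}|r_j-b_j(x)|^2$. The FIE problem $P_T$ is to minimize
$$
J_T(x;d):=J_{0,T}(x)+|y_T-h(x_T,u_T)|_G^2
$$
over $x\in\mathcal X^{T+1}$, and its value is $V_T(d)$. This is the quadratic problem of [1], with additive disturbances and without constraints on the estimated $w$ and $v$. The truncated problem $P_N$ uses the data $d_{\tau:\tau+N}$ instead. We do not assume that solutions are unique.

A sequence is *$\alpha$-optimal on* $\mathbb I_{[s,t]}$ if its cost $J_{s,t}$ is within $\alpha$ of the minimum over all sequences with the same states at $s$ and $t$. For $\alpha=0$, we call it *optimal*. Solutions of $P_T$ and $P_N$ are optimal on all subintervals of their windows. An *infinite-horizon solution* is a sequence on $\mathbb I$ that is optimal on every finite interval.

A finite modification affects only finitely many stage costs, and these are continuous. We therefore have the following *limit principle*: if $d^k\to d$, $x^k\to x$, and $x^k$ is $\alpha_k$-optimal on $\mathbb I_{[-L_k,L_k]}$ for $d^k$, where $\alpha_k\to0$ and $L_k\to\infty$, then $x$ is an infinite-horizon solution for $d$.

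An *estimator* at level $\rho$ with horizon $T$ is any map $E$ from $\{d_{0:T}:d\in\mathcal D_\rho\}$ to $\mathcal X^{T+1}$. It need not be causal or based on optimization. Let $\bar E(d)$ be the set of all accumulation points of $E(d^k)$ along sequences $d^k_{0:T}\to d_{0:T}$ in its domain with $u_{0:T}$ fixed. We define
$$
\begin{aligned}
\operatorname{Reg}(E)&:=\sup_{d\in\mathcal D_\rho}\big(J_T(E(d);d)-V_T(d)\big),\\
\operatorname{Jump}(E)&:=\sup_{d\in\mathcal D_\rho}\ \max_{x,x'\in\bar E(d)}\ \sum_{j=0}^T|x_j-x_j'|^2 .
\end{aligned}
$$
Every continuous estimator has $\operatorname{Jump}(E)=0$, however sensitive it is to the data.

## III. Turnpike as a Consequence of Performance

In Section III-A, we examine an example in which the role of the noise level is explicit. Section III-B orders several turnpike notions by strength, and Section III-C shows that the weakest of them implies the strongest at every smaller noise level.

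### A. Motivating example

We add a quadratic sensor to the scalar example of [1]. Let $f(x)=x$, $h(x)=(x,x^2/2)$, $\mathcal X=[-A,A]$ with $A>0$, and $\mathcal D=\{0\}$, with unit weights. The stage cost is $(x_{j+1}-x_j-a_j)^2+U(x_j;y_j)$, where
$$
U(x;y)=(x-y^{(1)})^2+(x^2/2-y^{(2)})^2,\qquad U''=2+3x^2-2y^{(2)}.
$$
For $\rho<1$, the problem is strongly convex, uniformly in the horizon. For $\rho>1$, the constant data $a=0$, $y=(0,\rho)$ turn $U$ into a symmetric double well. Each well yields a constant infinite-horizon solution, so the influence of the boundary states never fades.

Here, convexity explains the abrupt change. In general, one might expect a range of noise levels with a slow turnpike, or a range with no turnpike in which some continuous estimator still performs well. We show that neither occurs.

### B. Turnpike notions

Consider the following properties at level $\rho$.

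**(GR)** *Quadratic growth.* There is $\kappa>0$ such that every $d\in\mathcal D_\rho$ admits a sequence $x^\infty$ in $\mathcal X$ whose finite modifications $x$ in $\mathcal X$ all satisfy
$$
\sum_{j}\big(|r_j-b_j(x)|^2-|r_j-b_j(x^\infty)|^2\big)\ge\kappa\sum_j|b_j(x)-b_j(x^\infty)|^2. \tag{3}
$$

**(ET)** *Exponential turnpike.* There are $K\ge1$ and $\lambda\in(0,1)$ such that every $d\in\mathcal D_\rho$ admits an infinite-horizon solution $x^\infty$ with
$$
|x_j-x_j^\infty|\le K\lambda^{j-s}|x_s-x^\infty_s|+K\lambda^{t-j}|x_t-x_t^\infty| \tag{4}
$$
whenever $x$ is optimal on $\mathbb I_{[s,t]}$ and $j\in\mathbb I_{[s,t]}$.

**(UN)** *Uniqueness.* Every $d\in\mathcal D_\rho$ has exactly one infinite-horizon solution.

**(AT)** *Averaged turnpike.* As $N\to\infty$, we have $\frac1N\sum_{j=\tau}^{\tau+N}|\hat x_j-x^*_j|\to0$, uniformly in $d\in\mathcal D_\rho$, $T\ge N$, $\tau\in\mathbb I_{[0,T-N]}$, and all solutions $\hat x$ of $P_N$ and $x^*$ of $P_T$.

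**(PF)** *Performance.* There are estimators $E_k$ with horizons $T_k\to\infty$ such that $(\operatorname{Reg}(E_k)+\operatorname{Jump}(E_k))/T_k\to0$.

The $\mathcal{KL}$-turnpike property of [1, Th. 1] and the measure turnpike property of [1, Rem. 3], when required for all solutions, lie between (ET) and (AT).

We need an elementary "hole-filling" estimate. For $\Gamma>0$, let
$$
K:=2(1+\Gamma),\qquad \lambda:=\sqrt{\Gamma/(1+\Gamma)}. \tag{5}
$$

**Lemma 1.** Let $e_1,\dots,e_{\ell+1}\ge0$ satisfy $\sum_{j=1}^ke_j^2\le\Gamma e_ke_{k+1}$ for all $k\in\mathbb I_{[1,\ell]}$. Then $e_k\le K\lambda^{\ell+1-k}e_{\ell+1}$ for these $k$.

*Proof.* Let $S_k=\sum_{j=1}^ke_j^2$ and $W_k=S_k+S_{k-1}$. Then
$$
W_k\le2S_k\le\Gamma(e_k^2+e_{k+1}^2)=\Gamma(W_{k+1}-W_k),
$$
so $W_k\le\lambda^2W_{k+1}$. From $S_\ell\le\Gamma\sqrt{S_\ell}\,e_{\ell+1}$, we get $W_\ell\le2\Gamma^2e_{\ell+1}^2\le K^2\lambda^2e_{\ell+1}^2$. The claim follows because $e_k^2\le W_k$. ∎

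The next proof exchanges segments between two minimizers, a standard device in Aubry–Mather theory.

**Lemma 2.** Let Assumptions 1 and 2 hold. At any fixed level,
$$
\text{(GR)}\Rightarrow\text{(ET)}\Rightarrow\text{(UN)}\Rightarrow\text{(AT)}\Rightarrow\text{(PF)}.
$$
In the first implication, $K$ and $\lambda$ are given by (5) with $\Gamma=4\lambda_{\max}(Q)L_f\gamma^2/\kappa$.

*Proof.* *(GR) implies (ET).* By (3), $x^\infty$ is an infinite-horizon solution. Let $x$ be optimal on $\mathbb I_{[s,t]}$ with $s<t$, and define $e_j=|x_j-x_j^\infty|$ and
$$
\chi_j:=2(x_{j+1}-x^\infty_{j+1})^\top Q\big(f(x_j,u_j)-f(x_j^\infty,u_j)\big).
$$
Then $|\chi_j|\le2\lambda_{\max}(Q)L_fe_je_{j+1}$.

For $s\le i<k<t$, exchange the states of $x$ and $x^\infty$ on $\mathbb I_{[i+1,k]}$. The sum of the two costs changes only at the stages $i$ and $k$, and expanding the squares shows that it increases by $\chi_i+\chi_k$. The cost of $x$ cannot decrease, since its endpoints are kept. The increase of the cost of $x^\infty$ is bounded below by (3) and (2). Hence,
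$$
\frac{\kappa}{\gamma^2}\sum_{j=i+1}^ke_j^2\le\chi_i+\chi_k. \tag{6}
$$
Now let $i$ minimize $\chi_j$ over $\mathbb I_{[s,t-1]}$. Applying (6) to the pairs $(i,k)$ and $(k-1,i)$, respectively, yields
$$
\sum_{j=i+1}^ke_j^2\le\Gamma e_ke_{k+1}\quad(i<k<t),\qquad \sum_{j=k}^{i}e_j^2\le\Gamma e_ke_{k-1}\quad(s<k\le i). \tag{7}
$$
Lemma 1 gives $e_k\le K\lambda^{t-k}e_t$ in the first case. With time reversed, it gives $e_k\le K\lambda^{k-s}e_s$ in the second. This proves (4).

*(ET) implies (UN).* Let $s\to-\infty$ and $t\to\infty$ in (4).

*(UN) implies (AT).* For each $\eta>0$, there is $L$ such that any two sequences that are optimal on $\mathbb I_{[-L,L]}$ for the same $d\in\mathcal D_\rho$ differ by at most $\eta$ at time $0$. Otherwise, compactness and the limit principle would contradict (UN). By shift invariance, the sum in (AT) is at most $\eta(N+1)+2LD$.

*(AT) implies (PF).* Let $E$ select a solution of $P_T$, so that $\operatorname{Reg}(E)=0$. By continuity of $J_T$ and $V_T$, all elements of $\bar E(d)$ solve $P_T$. Thus, (AT) with $N=T$ gives $\operatorname{Jump}(E)/T\to0$. ∎

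### C. The converse theorem

For fixed inputs, let
$$
\mathbf r:=(r_0,\dots,r_{T-1},y_T),\qquad B(x):=\big(b_0(x),\dots,b_{T-1}(x),h(x_T,u_T)\big).
$$
Then $J_T(x;d)=\|\mathbf r-B(x)\|^2$ for a weighted Euclidean norm $\|\cdot\|$, so FIE is a nearest-point problem.

Moving the data towards a nearest point makes all competitors quadratically worse. The idea is that *every* data set in the smaller tube arises in approximately this way from one in the larger tube. We find the latter by a set-valued version of Vlasov's map.

**Lemma 3.** Let Assumption 1 hold, let $0\le\rho<\bar\rho$, and set
$$
\kappa:=\frac{\bar\rho-\rho}{M+\bar\rho}. \tag{8}
$$
Let $E$ be an estimator at level $\bar\rho$, and let $d\in\mathcal D_\rho$. Then there exist $\bar d\in\mathcal D_{\bar\rho}$ with the same inputs $u$ and a point $m$ in the convex hull of $B(\bar E(\bar d))$ such that
$$
J_T(x;d)-J_T(\bar x;d)\ge\kappa\|B(x)-m\|^2-\kappa\|B(\bar x)-m\|^2-\operatorname{Reg}(E) \tag{9}
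$$
for all $\bar x\in\bar E(\bar d)$ and $x\in\mathcal X^{T+1}$.

*Proof.* Let $\mathcal C$ be the compact convex set of all $\mathbf r'$ with $|r_j'-r_j|\le\bar\rho-\rho$ for $0\le j<T$ and $|y_T'-y_T|_R\le\bar\rho-\rho$. Substituting $\mathbf r'\in\mathcal C$ into $d$ gives data $d'\in\mathcal D_{\bar\rho}$. With $\theta=(\bar\rho-\rho)/(M+\rho)$, define
$$
\Phi(\mathbf r'):=\{\mathbf r+\theta(\mathbf r-m):\ m\in\operatorname{conv}B(\bar E(d'))\}.
$$
In the norms that define $\mathcal C$, each block of $\mathbf r-B(x)$ is bounded by $M+\rho$. Hence, $\Phi(\mathbf r')\subseteq\mathcal C$.

The values of $\Phi$ are nonempty and convex. For fixed $u$, the graph of $\bar E$ is the closure of the graph of $E$. By compactness and Carathéodory's theorem, the graph of $\Phi$ is therefore closed as well. These are the hypotheses of Kakutani's theorem [14], which provides a point $\bar{\mathbf r}\in\Phi(\bar{\mathbf r})$. Let $\bar d$ and $m$ be the associated data and element of the convex hull.

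Since $\kappa=\theta/(1+\theta)$, the fixed-point equation reads $\mathbf r=(1-\kappa)\bar{\mathbf r}+\kappa m$. Consequently, every $x$ satisfies
$$
J_T(x;d)=(1-\kappa)J_T(x;\bar d)+\kappa\|B(x)-m\|^2-\kappa(1-\kappa)\|\bar{\mathbf r}-m\|^2. \tag{10}
$$
By continuity of $J_T$ and $V_T$, we have $J_T(\bar x;\bar d)\le J_T(x;\bar d)+\operatorname{Reg}(E)$. Subtracting (10) for $\bar x$ from (10) for $x$ gives (9). ∎

The error terms in (9) may tend to infinity with $T$. We remove them by applying the lemma to data that contain many copies of the segment of interest. The copies share the total error, so one of them is almost free of it.

**Theorem 1 (Performance implies exponential turnpike).** Let Assumptions 1–3 hold, and suppose that (PF) holds at level $\bar\rho$. This is the case, in particular, if there are continuous estimators whose regret is $o(T)$ along some sequence of horizons $T\to\infty$. Then (GR) and (ET) hold at every level $\rho<\bar\rho$, with $\kappa$ from (8) and with $K,\lambda$ from (5), where
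$$
\Gamma=4\lambda_{\max}(Q)L_f\gamma^2\,\frac{M+\bar\rho}{\bar\rho-\rho}. \tag{11}
$$

*Proof.* By Lemma 2, it suffices to prove (GR). Fix $d\in\mathcal D_\rho$ and an integer $L\ge1$.

*Step 1: Repeating the data.* Write $d$ as an element of $\mathcal D$ plus a perturbation $\nu$, and apply Assumption 3 to this element. Thin out the resulting set of instants to a set $\mathcal T$ whose elements are at least $L$ and more than $2L$ apart. Doing so greedily preserves positive lower density. Adding a copy of $\nu_{-L:L}$ around each $t\in\mathcal T$ gives $\tilde d\in\mathcal D_\rho$ with
$$
|\tilde d_{t+j}-d_j|\le1/L,\qquad t\in\mathcal T,\ j\in\mathbb I_{[-L,L]}. \tag{12}
$$

*Step 2: Growth up to a sublinear error.* Apply Lemma 3 to $\tilde d$ and the estimator $E_k$ from (PF), and pick $\bar x\in\bar E_k(\bar d)$. The map $B$ is Lipschitz with a constant independent of the horizon. Therefore,
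$$
\|B(\bar x)-m\|^2\le C\operatorname{Jump}(E_k),\qquad \|B(x)-B(\bar x)\|^2\le CT_k
$$
for all $x$. Define
$$
F(x):=J_{T_k}(x;\tilde d)-J_{T_k}(\bar x;\tilde d)-\kappa\|B(x)-B(\bar x)\|^2.
$$
Expanding the right-hand side of (9) and using the Cauchy–Schwarz inequality, we obtain
$$
F(x)\ge-\operatorname{Reg}(E_k)-C\sqrt{T_k\operatorname{Jump}(E_k)}=:-\varepsilon_kT_k \tag{13}
$$
for all $x$. By (PF), $\varepsilon_k\to0$.

*Step 3: Selecting one copy.* For $t\in\mathcal T$ with $t\le T_k-L$, let $-\delta_t\le0$ be the minimum of $F$ over all $x$ that differ from $\bar x$ only on $\mathbb I_{[t-L+1,t+L-1]}$. The function $F$ is a sum of terms that involve at most two consecutive states and vanish at $\bar x$. Modifications belonging to different $t$ affect different terms. Performing all minimizing modifications at once in (13) thus yields
$$
\sum_t\delta_t\le\varepsilon_kT_k.
$$
For large $k$, the number of summands is at least a fixed positive multiple of $T_k$. Hence, $\delta_t\le1/L$ for some $k$ and $t$.

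Shift this instant $t$ to the origin. We obtain data $d^L$ and states $x^L_{-L:L}$ such that (3), with $x^L$ in place of $x^\infty$, holds up to an error $1/L$ for all modifications on $\mathbb I_{[-L+1,L-1]}$.

*Step 4: Passing to the limit.* By (12), $d^L\to d$ as $L\to\infty$. Along a subsequence, $x^L$ converges to a sequence $x^\infty$ in $\mathcal X$. Let $x$ differ from $x^\infty$ only on a finite set $I$. For large $L$, apply the inequality of Step 3 to the sequence that equals $x$ on $I$ and $x^L$ elsewhere. Only a fixed finite set of stages contributes, so letting $L\to\infty$ gives (3). ∎

**Remark 1 (Equivalence of turnpike notions).** By Lemma 2 and Theorem 1, any one of the five properties at level $\bar\rho$ implies all of them at every smaller level. In particular, the measure turnpike property, which was set aside in [1, Rem. 3] as too weak for estimation, gives the required pointwise bound once the tube is shrunk slightly. The constant (11) contains no information about the estimators or the decay rate that one started from.

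**Remark 2 (Motivating example revisited).** The level cannot be kept fixed in Theorem 1. In Section III-A, take $\rho=1$, so that $U''\ge3x^2$. By Taylor's formula and first-order optimality, a finite modification of an infinite-horizon solution by amounts $e_j$ increases the cost by at least $\sum_je_j^4/12$. For two such solutions, the exchange argument behind (6) gives $\sum_{j=i+1}^ke_j^4\le12(\chi_i+\chi_k)$. The right-hand side is bounded, so $e_j\to0$ and $\chi_j\to0$ as $|j|\to\infty$. It follows that $e\equiv0$, and (UN) holds.

However, (ET) fails. For $a=0$ and $y=(0,1)$, we have $U=1+x^4/4$ and $x^\infty=0$. Fix $x_0=x_{2k}=\varepsilon$ with $0<\varepsilon<\min\{A,1/k\}$. The constant sequence costs $2k+k\varepsilon^4/2$, while any sequence with $x_k\le\varepsilon/2$ costs at least $2k+\varepsilon^2/(2k)$, which is larger. Thus, optimal sequences satisfy $x_k>\varepsilon/2$, contradicting (4) for large $k$.

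## IV. Performance Limits of Optimal State Estimation

In this section, we derive the critical noise level (Section IV-A), examine discontinuous estimators that use windows of data (Section IV-B), and turn to MHE (Section IV-C).

We first recall the *approximate estimator* of [1]. For even $N$ with $2\le N\le T$, it solves $P_N$ on every window $\mathbb I_{[\tau,\tau+N]}\subseteq\mathbb I_{[0,T]}$. Its estimate of $x_j$ is taken from the window with $\tau=\min\{\max\{j-N/2,0\},T-N\}$. Let $S_j(d)$ be the compact set of values that this estimate can take as the minimizer varies. Limits of minimizers are minimizers, so for any choice of minimizers,
$$
\operatorname{Jump}(E)\le\sup_{d\in\mathcal D_\rho}\sum_{j=0}^T(\operatorname{diam}S_j(d))^2. \tag{14}
$$

### A. The critical noise level

Let $\rho^*\in[0,\infty]$ be the supremum of the levels at which (ET) holds, with $\rho^*=0$ if there is none.

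**Theorem 2 (Sharp threshold).** Let Assumptions 1–3 hold.

(a) If $\rho<\rho^*$, all five properties hold, and the approximate estimator satisfies
$$
\operatorname{Reg}(E)+\operatorname{Jump}(E)\le C(1+T\lambda^{N/2})
$$
for any choice of minimizers. If $\mathcal X$ is convex, there are also continuous estimators whose regret is bounded independently of $T$.

(b) If $\rho>\rho^*$, none of the five properties holds. There exist $c>0$ and $T_0$ such that every estimator with horizon $T\ge T_0$ satisfies
$$
\operatorname{Reg}(E)+\operatorname{Jump}(E)\ge cT. \tag{15}
$$
In particular, every continuous estimator has regret at least $cT$.

*Proof.* (a) Property (ET) holds at some level $\bar\rho>\rho$, so all five properties hold at level $\rho$ by Remark 1. By (4), all elements of $S_j(d)$, and the state at time $j$ of every FIE solution, lie within $C(\lambda^{N/2}+\lambda^j+\lambda^{T-j})$ of $x_j^\infty$. The stage and terminal costs are Lipschitz in the states, uniformly on $\mathcal D_\rho$. Summation over $j$ and (14) give the bound.

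For the last claim, use the distance $\sum_j|x_j-x_j'|$. By (4), any two FIE solutions for the same data have distance at most $C$. Each record $d^i_{0:T}$ has an open neighborhood in which every FIE solution is within distance $1$ of some FIE solution for $d^i$. Cover the compact set of records by finitely many such neighborhoods, choose one FIE solution for each $d^i$, and blend these by a subordinate partition of unity. The resulting estimator is continuous, takes values in $\mathcal X^{T+1}$ by convexity, and stays within distance $C+1$ of every FIE solution. Its regret is therefore bounded.

(b) If (PF) held at level $\rho$, Theorem 1 would give $\rho^*\ge\rho$. Hence, (PF) fails, which is exactly (15). By Lemma 2, the other properties fail as well. ∎

**Remark 3 (Interpretation).** For convex $\mathcal X$ and $\rho\ne\rho^*$, the best regret of continuous estimators is either bounded or linear in $T$. The lower bound applies to any smoother or learned map that depends continuously on the data and returns states in $\mathcal X$. Applied to FIE itself, (15) shows that an arbitrarily small change of the data can move the estimate by a fixed amount at a fixed fraction of all instants.

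The jump term cannot be omitted. To see this, split the record into disjoint blocks of $N$ instants, and minimize on each block the stage costs that involve only its states. The minimal values add up to at most $V_T$, and each omitted term is bounded. This estimator has regret at most $C(1+T/N)$ at every level, which is sublinear if $N\to\infty$ with $T$.

Next, we determine when the threshold is finite and give a condition under which it is positive.

**Theorem 3 (Size of the threshold).** Let Assumptions 1–3 hold.

(a) We have $\rho^*=\infty$ if and only if $\mathcal X$ is convex and $f(\cdot,u)$ and $h(\cdot,u)$ are affine on $\mathcal X$ for every input value $u$ that occurs in $\mathcal D$.

(b) We have $\rho^*>0$ if $\mathcal D$ is noise-free, $\mathcal X$ is convex, and $f,h$ are differentiable in $x$ near $\mathcal X$, with Jacobians that are Lipschitz in $x$ uniformly in $u$.

*Proof.* With the residuals $g_j:=r_j-b_j(x^\infty)$, inequality (3) is equivalent to
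$$
2\sum_j\langle g_j,b_j(x)-b_j(x^\infty)\rangle\le(1-\kappa)\sum_j|b_j(x)-b_j(x^\infty)|^2. \tag{16}
$$

(a) In the affine and convex case, the image of $B$ is convex, so all FIE solutions for given data have the same $B(x)$. By Assumption 2, the jump of FIE is bounded independently of $T$. Hence, (PF) holds at every level, and $\rho^*=\infty$.

Conversely, let $\rho^*=\infty$. Take an input sequence $u$ occurring in $\mathcal D$ and sequences $x^1,x^2$ in $\mathcal X$, and set $r=(b(x^1)+b(x^2))/2$. Then $(u,r)\in\mathcal D_M$. Its infinite-horizon solution $x^\infty$ is unique, so letting $\bar\rho\to\infty$ in Theorem 1 gives (16) with $\kappa=1$. Apply this inequality to $x^\infty$ with its states on $\mathbb I_{[s+1,t]}$ replaced by those of $x^i$, and average over $i=1,2$. This yields
$$
\sum_{j=s+1}^{t-1}|g_j|^2\le2M(|g_s|+|g_t|).
$$
The right-hand side is bounded, so $g_j\to0$ as $|j|\to\infty$, and the same inequality then gives $g\equiv0$. Thus,
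$$
b(x^\infty)=\tfrac12\big(b(x^1)+b(x^2)\big). \tag{17}
$$

Now take $\xi^1,\xi^2,\zeta\in\mathcal X$, and let $x^i$ equal $\xi^i$ at time $0$ and $\zeta$ at all other times. By (17), $b_j(x^\infty)=b_j(x^1)$ for $j\le-2$. Assumption 2 with $s\to-\infty$ gives $x^\infty_{-1}=\zeta$. Stage $-1$ of (17) then shows that $x_0^\infty=\bar\xi:=(\xi^1+\xi^2)/2$, so $\bar\xi\in\mathcal X$. Omitting the argument $u_0$, stage $0$ gives
$$
h(\bar\xi)=\tfrac12\big(h(\xi^1)+h(\xi^2)\big),\qquad x_1^\infty=\zeta+\Delta,\quad \Delta:=f(\bar\xi)-\tfrac12\big(f(\xi^1)+f(\xi^2)\big).
$$
Since $\zeta$ was arbitrary, $\mathcal X+\Delta\subseteq\mathcal X$, and boundedness forces $\Delta=0$. Hence, $\mathcal X$ contains midpoints, and $f$ and $h$ preserve them. Closedness, continuity, and shift invariance of $\mathcal D$ complete the argument.

(b) The constants $C_i$ below do not depend on $\rho$. Let $d\in\mathcal D_\rho$, and choose $x^\circ$ with $|r_j-b_j(x^\circ)|\le\rho$ for all $j$. Let $x^\infty$ be an infinite-horizon solution, which exists by compactness and the limit principle. Set $e_j=|x^\infty_j-x_j^\circ|$ and $\bar e=\sup_je_j$.

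For $t\ge s+2$, comparison with the sequence that follows $x^\circ$ strictly between $s$ and $t$ gives
$$
J_{s,t}(x^\infty)^{1/2}\le\rho\sqrt{t-s}+C_0(e_s+e_t).
$$
By the triangle inequality and (2), there is $C_1\ge1$ such that
$$
\sum_{j=s}^te_j^2\le C_1\big(\rho^2(t-s)+e_s^2+e_t^2\big)\quad\text{for all }s<t. \tag{18}
$$
Fix an integer $k\ge8C_1^2$. By (18), any $k+1$ consecutive instants contain one with $e_j^2\le C_1(\rho^2+2\bar e^2/k)$. For arbitrary $j$, choose such instants $s\in\mathbb I_{[j-k-1,j-1]}$ and $t\in\mathbb I_{[j+1,j+k+1]}$. Then (18) gives $e_j^2\le C_2\rho^2+\bar e^2/2$. Hence, $\bar e^2\le2C_2\rho^2$ and $|g_j|\le C_3\rho$ for all $j$.

Let $x$ be a finite modification of $x^\infty$. Since $\mathcal X$ is convex, first-order optimality gives $\sum_j\langle g_j,b_j'(x^\infty)(x-x^\infty)\rangle\le0$, where $b'_j$ is the derivative of $b_j$. By Taylor's formula and (2), the left-hand side of (16) is at most
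$$
C_4\rho\sum_j|x_j-x_j^\infty|^2\le C_4\gamma^2\rho\sum_j|b_j(x)-b_j(x^\infty)|^2.
$$
Thus, (GR) holds whenever $C_4\gamma^2\rho<1$. ∎

So far, the tube extends in the direction of $a$. If the output determines the state, this can be avoided for all but countably many scalings of the output weights.

**Proposition 1 (Measurement noise only).** Let Assumptions 1–3 hold, and suppose that $|x-x'|\le C|h(x,u)-h(x',u)|$ for all $x,x'\in\mathcal X$ and $u\in\mathcal U$. Define $\mathcal D_\rho$ by perturbing only $y$, by at most $\rho$ in the norm $|\cdot|_R$, and use the weights $Q,\sigma R,\sigma G$ in the cost. Then Theorem 2 holds for all but countably many $\sigma>0$.

*Proof.* The proof of Lemma 2 uses only compactness and shift invariance of $\mathcal D_\rho$, so it remains valid. Let $\rho_{\rm G}(\sigma)\le\rho_{\rm P}(\sigma)$ be the suprema of the levels at which (GR) and (PF) hold, again with value $0$ if there is none. Whenever they coincide, the proof of Theorem 2 applies.

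Write $J^\sigma$ for the cost and $H(x)$ for the output components of $B(x)$, measured with the unscaled weights. Suppose that (PF) holds for $\sigma$ at level $\bar\rho$, and let $0\le\rho<\bar\rho$. Apply the fixed-point argument of Lemma 3 to the output components only. With $\kappa$ from (8) and $\sigma'=\sigma/(1-\kappa)$, identity (10) becomes
$$
J^{\sigma'}(x;d)=J^\sigma(x;\bar d)+\sigma'\kappa\|H(x)-m\|^2+\text{const}.
$$
Hence, (9) holds with $J^{\sigma'}$, $H$, and $\sigma'\kappa$ in place of $J_T$, $B$, and $\kappa$. With these replacements, Steps 1–4 of the proof of Theorem 1 give quadratic growth in the output differences. By the hypothesis on $h$ and Assumption 1, this implies (GR) for $\sigma'$ at level $\rho$.

Note that $\sigma'(M+\rho)=\sigma(M+\bar\rho)$. Let $\psi(\sigma):=\sigma(M+\rho_{\rm G}(\sigma))$. Together with the trivial bound $\psi(\sigma')\ge\sigma'M$, we obtain
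$$
\psi(\sigma)\le\sigma(M+\rho_{\rm P}(\sigma))\le\psi(\sigma')\quad\text{for all }\sigma'>\sigma.
$$
Thus, $\psi$ is nondecreasing with values in $(0,\infty]$, and so it is right-continuous outside a countable set. At each point of right-continuity, $\rho_{\rm G}=\rho_{\rm P}$. ∎

### B. Estimators based on windows of data

The approximate estimator may be discontinuous, so (15) does not by itself bound its regret. Some coupling between the instants is needed for such a bound: if $f\equiv0$, the problem decouples and truncation causes no regret.

**Assumption 4 (Regularity at level $\rho$).** The functions $f,h$ are continuously differentiable in $x$, the Jacobian $\partial f/\partial x$ is nonsingular, and all infinite-horizon solutions for data in $\mathcal D_\rho$ stay in the interior of $\mathcal X$.

The example of Section III-A satisfies Assumption 4 if $A$ is large relative to $\rho$. Indeed, at $x_j=A$, the derivative of the cost with respect to $x_j$ is at least $A^3+2(1-\rho)A-6\rho>0$, and the case $x_j=-A$ is symmetric.

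**Theorem 4 (Failure of truncation).** Let $\rho>\rho^*$, and let Assumptions 1–4 hold. There exist $c,C>0$, independent of $N$, with the following properties.

(a) For all even $N\ge2$ and all $T\ge CN$, there are data in $\mathcal D_\rho$ and a choice of one minimizer per window for which the approximate estimator has regret at least $cT$.

(b) For every $N\ge1$ and every map $\varphi$ from data windows $d_{-N:N}$ to $\mathcal X$, continuous or not, there are $T\ge2N$ and $d\in\mathcal D_\rho$ such that every FIE solution $x^*$ satisfies
$$
\max_{j\in\mathbb I_{[N,T-N]}}|\varphi(d_{j-N:j+N})-x_j^*|>c.
$$

*Proof.* Let $w,v$ be the disturbances that an infinite-horizon solution $x$ induces through (1). Stationarity with respect to $x_t$ reads
$$
Qw_{t-1}=\frac{\partial f}{\partial x}(x_t,u_t)^\top Qw_t+\frac{\partial h}{\partial x}(x_t,u_t)^\top Rv_t. \tag{19}
$$
Therefore, $x_{t-1}$, $x_t$, and the data determine $w_t$, and hence $x_{t+1}$.

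(a) Let $c_1$ be the constant in (15), and set $\eta=\sqrt{c_1}/4$. There are $L\ge2$ and $\alpha>0$ such that any two sequences that are $\alpha$-optimal on $\mathbb I_{[-L,L]}$ for the same $d\in\mathcal D_\rho$, and agree at times $-2$ and $-1$, differ by at most $\eta$ at time $0$. Otherwise, compactness and the limit principle would contradict (19).

Let $\mathcal R$ be the supremum of the regret over all data and all choices of minimizers. Any output of the estimator fails to be $\alpha$-optimal on $\mathbb I_{[j-L,j+L]}$ for at most $2L\mathcal R/\alpha$ indices $j\in\mathbb I_{[L,T-L]}$. This is because, within each residue class of $j$ modulo $2L$, the improvements can be made simultaneously.

Fix the data and an output $x$. Each estimate with $N/2<j<T-N/2$ comes from its own window. For $i=0,1,2$, we thus obtain another possible output $x^i$ by replacing $x_j$, for all such $j\equiv i\pmod 3$, with a point of $S_j(d)$ farthest from $x_j$. For these $j$, the sequences $x$ and $x^i$ agree at $j-2$ and $j-1$. If both are $\alpha$-optimal on $\mathbb I_{[j-L,j+L]}$, then $\operatorname{diam}S_j(d)\le2\eta$.

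Counting the remaining indices and using (14) and (15), we obtain for $T\ge T_0$ that
$$
c_1T\le\mathcal R+4\eta^2T+D^2\big(N+2+2L+8L\mathcal R/\alpha\big).
$$
Since $4\eta^2=c_1/4$, the claim follows once $T/N$ is sufficiently large.

(b) Suppose that, for all $T\ge2N$ and $d\in\mathcal D_\rho$, the maximum is at most $\varepsilon$ for some FIE solution. Fix $\rho'\in(\rho^*,\rho)$ and $d\in\mathcal D_{\rho'}$. Let $\xi,\xi'$ be limits of $\varphi$ along two sequences of windows that converge to $d_{-N:N}$ with $u$ fixed. We claim that $|\xi-\xi'|\le2\varepsilon$.

For $T>N$, consider FIE on $\mathbb I_{[-T,T]}$ as a function of $r_{-T:-N-1}$. Its value minus $\sum_{j=-T}^{-N-1}|r_j|^2$ is a minimum of affine functions. It is therefore concave and differentiable almost everywhere. Every solution $x$ provides the supergradient $-2b_{-T:-N-1}(x)$. By changing each of these $r_j$ by less than $\rho-\rho'$, we hence find $d^T\in\mathcal D_\rho$ for which all solutions have the same $b_{-T:-N-1}$.

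Insert the converging windows into $d^T$. The resulting data eventually lie in $\mathcal D_\rho$, so the hypothesis on $\varphi$ applies to them. Passing to the limit gives solutions $x^T,x'^T$ for $d^T$ with $|x_0^T-\xi|\le\varepsilon$ and $|x_0'^T-\xi'|\le\varepsilon$.

Now let $T\to\infty$ along a subsequence. We obtain two infinite-horizon solutions $x,x'$ for the same data in $\mathcal D_\rho$, with $b_j(x)=b_j(x')$ for all $j<-N$. By Assumption 2, they agree up to time $-N$, and by (19), they agree at time $0$. This proves the claim.

Finally, define an estimator $E$ at level $\rho'$ by using $\varphi$ on $\mathbb I_{[N,T-N]}$ and a fixed state elsewhere. Then $\operatorname{Jump}(E)\le4\varepsilon^2T$ and $\operatorname{Reg}(E)\le C(\varepsilon T+N)$. Let $c_1'$ be the constant in (15) at level $\rho'$. Letting $T\to\infty$ gives $C\varepsilon+4\varepsilon^2\ge c_1'$, which bounds $\varepsilon$ away from zero independently of $N$ and $\varphi$. ∎

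Part (a) allows ties to be broken unfavorably and separately in each window. Part (b) covers every fixed tie-breaking rule, and it shows that the conclusion of [1, Prop. 1] fails under the hypotheses of Theorem 4.

### C. Implications for moving horizon estimation

For $t\ge N$, the MHE estimate $\hat x_t^{\rm mhe}$ is the last state of a solution of $P_N$ with data $d_{t-N:t}$. We compare it with the last state $x_t^*$ of a solution of $P_t$. Since (4) gives no information at the end of a window, a separate statement is needed. It does not require Assumption 3.

**Theorem 5 (Uniqueness implies exponential accuracy of MHE).** Let Assumptions 1 and 2 hold. Suppose that, for every $k\ge0$, we have $|x_{T-k}-x'_{T-k}|\to0$ as $T\to\infty$, uniformly in $d\in\mathcal D_{\bar\rho}$ and in all solutions $x,x'$ of $P_T$. Then, for every $\rho<\bar\rho$, all $d\in\mathcal D_\rho$, and all $t\ge N\ge1$,
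$$
|\hat x_t^{\rm mhe}-x_t^*|\le2KD\lambda^N,
$$
with $K,\lambda$ from (5) and (11).

The hypothesis holds, in particular, if $P_T$ has a unique solution for all $d\in\mathcal D_{\bar\rho}$ and all large $T$.

*Proof.* Shift the current time to $0$. For each $T$, apply Lemma 3 on $\mathbb I_{[-T,0]}$ to an estimator that selects FIE solutions. This gives $\bar x^T$ and $m^T$ satisfying (9) with zero regret. By hypothesis, the block of $B(\bar x^T)-m^T$ at any fixed time tends to zero as $T\to\infty$.

Along a subsequence, $\bar x^T$ converges to a sequence $x^-=(x_j^-)_{j\le0}$. For a finite modification, only finitely many blocks contribute to (9). As in Step 4 of the proof of Theorem 1, it follows that $x^-$ satisfies (3) on the half-line, with the terminal block included on both sides.

Let $x$ be either the MHE or the FIE trajectory, and set $e_j=|x_j-x_j^-|$. For $-N<k\le0$, exchange the states of $x$ and $x^-$ on $\mathbb I_{[k,0]}$, which is admissible because the last state is free. The sum of the costs changes only at stage $k-1$. The argument for (6) therefore gives
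$$
\sum_{j=k}^0e_j^2\le\frac{\gamma^2}{\kappa}\chi_{k-1}\le\Gamma e_ke_{k-1}.
$$
Lemma 1 with time reversed yields $e_0\le KD\lambda^N$. Both estimates thus lie within this distance of $x_0^-$. ∎

## V. Example

We apply our results to the batch reactor used in [1, Sec. V], for which
$$
f(x)=\begin{pmatrix}x^{(1)}-2t_\Delta\big(k_1(x^{(1)})^2-k_2x^{(2)}\big)\\[2pt] x^{(2)}+t_\Delta\big(k_1(x^{(1)})^2-k_2x^{(2)}\big)\end{pmatrix},\qquad h(x)=x^{(1)}+x^{(2)},
$$
with $k_1,k_2,t_\Delta>0$. Its control enters additively and plays the role of $a$. Let $\mathcal X$ be a compact box with nonempty interior in the nonnegative quadrant. Let $\mathcal D$ consist of the noise-free data $b(x)$ of all sequences $x$ in $\mathcal X$.

Assumption 1 is clear, and Assumption 3 holds because every state segment can be continued periodically. To verify Assumption 2, write $b_j(x)=(\beta_j^{(1)},\beta_j^{(2)},\eta_j)$. Adding the two state equations gives
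$$
k_1(x_j^{(1)})^2+k_2x_j^{(1)}=k_2\eta_j-\big(\eta_{j+1}-\eta_j-\beta_j^{(1)}-\beta_j^{(2)}\big)/t_\Delta .
$$
The left-hand side has slope at least $k_2$ for $x_j^{(1)}\ge0$. Hence, $x_j$ is a Lipschitz function of $(b_j,b_{j+1})$. By the dynamics, so is $x_{j+2}$, and Assumption 2 follows.

The model is smooth but not affine, so Theorem 3 gives
$$
0<\rho^*<\infty
$$
for all positive definite weights. In [1], exponential behavior was observed numerically for this reactor and attributed to detectability and controllability. By Theorem 2, the exponential turnpike property indeed holds for all data below a positive noise level. Above this level, the reactor is still detectable and controllable, yet even the averaged turnpike property fails and every continuous estimator has linear worst-case regret.

## VI. Conclusion

For least-squares estimation under Assumptions 1–3, we proved that a continuous estimator can have sublinear worst-case regret only if a global exponential turnpike property holds at every smaller noise level. Uniqueness and the weaker turnpike notions have the same consequence. A single critical level therefore governs all these properties, and it is finite unless the model is affine on a convex state set. Whenever a continuous estimator succeeds at some level, the approximate estimator of [1] has exponentially small averaged regret at all smaller ones.

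The lower bounds concern the worst case and do not rule out turnpike behavior for typical random data above the threshold. We have not treated non-additive disturbances, non-quadratic costs, or constraints on the estimated noise, and we give no general method for computing $\rho^*$.
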